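\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Shopping Districts from Congestion: Minimum Differentiation\\ in Exact Mixed Equilibria near Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Kohlberg's version of Hotelling's model, $n$ firms locate on a line, and uniformly distributed clients minimize distance plus $\gamma$ times the load of the facility they visit. Pure equilibria often fail to exist, and Feldotto, Lenzner, Molitor and Skopalik explained the clustering of firms in this model by letting firms ignore small gains. We ask whether firms also cluster when they optimize exactly and cannot coordinate, that is, in symmetric mixed equilibria. For all $n\ge3$ and $\gamma>0$, the distribution function of every such equilibrium is within $6/\sqrt{n-1}$ of the uniform one. Under strong congestion, however, a lattice appears on a finer scale. For $\gamma\gg n^2$, every such equilibrium concentrates on $n-1$ narrow districts around $\frac1n,\dots,\frac{n-1}{n}$, with weights given by medians of order statistics. For $n\to\infty$ and $n^2/\gamma\to\tau\in(0,\infty)$ we determine the shape of the districts in terms of Brownian bridges. In this limit, the districts near an interior point $x$ are separated exactly if $\tau x(1-x)<1$, so they first merge at the center, at $\gamma\sim n^2/4$. Any fixed number of districts at the ends of the market forms as soon as $n$ and $\gamma$ are both large, with no relation between the two.
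\end{abstract}

\section{Introduction}

Stores that sell the same goods often stand side by side, with empty stretches between the groups. The standard setting for explaining this is the linear market of Hotelling~\cite{hotelling}, in which each firm places one facility and each client visits the nearest one. The tendency to cluster is known as the \emph{principle of minimum differentiation}. Eaton and Lipsey~\cite{eaton} showed that the model has pure equilibria in which the facilities stand in pairs.

Kohlberg~\cite{kohlberg} added waiting times. A client now puts weight $1-\alpha$ on the distance to a facility and weight $\alpha$ on its load, so that the model runs from Hotelling's game at $\alpha=0$ to load balancing at $\alpha=1$. At first sight this destroys clustering. Peters, Schr\"oder and Vermeulen~\cite{peters} found that for three to six firms, pure equilibria exist only if the number of firms is even and $\alpha$ is large, and that these equilibria contain a single pair. Feldotto, Lenzner, Molitor and Skopalik~\cite{feldotto} brought the pairs back by weakening the solution concept. Their calculations for up to ten firms, and their simulations for more, show that no firm gains more than about $8\%$ by leaving the paired placement.

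That explanation needs firms that tolerate a loss and that agree on who stands next to whom. In this paper we drop both requirements. All firms draw their locations independently from the same distribution, and every location that is drawn must be an exact best response. \emph{Can congestion make such firms cluster?}

One would expect the answer to be no. The clients are spread evenly and gain nothing from having two stores close together, and for $\alpha$ near $1$ they hardly care about locations. The reason to expect otherwise comes from~\cite{feldotto}, where the best deviation, in the calculations and in the simulations, moves a facility to the \emph{border} of its own client interval. When congestion dominates, all loads are close to $1/n$. The borders are then close to the multiples of $1/n$, wherever the facilities stand. We show that the firms settle on these points, and we determine how much congestion this takes.

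\subsection{Related Work}

The closest work is that of Peters et al.~\cite{peters} and Feldotto et al.~\cite{feldotto}, which treats exact and approximate pure equilibria. We take the description of the client equilibrium from these papers. The role of the borders already appears in~\cite{peters}, where it is shown that a best response lies in the facility's own client interval and that an outermost facility locates at its inner border. Rationalizable locations under waiting costs are studied in~\cite{rational}, and two-stage games with congestion on graphs by Krogmann et al.~\cite{krogmann}. We know of no earlier analysis of mixed equilibria in Kohlberg's model.

Without congestion, mixed equilibria are a classical topic. Shaked~\cite{shaked} showed that three firms can randomize uniformly on $[\frac14,\frac34]$, and Ewerhart~\cite{ewerhart} characterized the doubly symmetric equilibrium for $n\ge4$ by a boundary value problem. These equilibria are spread over an interval. Osborne \& Pitchik~\cite{osborne} showed, under smoothness assumptions, that symmetric equilibria approach the client distribution as $n$ grows. Related limit theorems are due to N\'u\~nez \& Scarsini~\cite{nunez} for finitely many locations and to Frongillo et al.~\cite{frongillo} for clients with finitely many ideal points. The equilibria in these two papers have finite support, but the finite set is part of the input. In our setting it is produced by the game.

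Clusters can also result from positive externalities. Anshelevich et al.~\cite{mall} study clients who prefer locations with many facilities, and Fournier \& Schr\"oder~\cite{popularity} study clients who prefer popular facilities. In our model the only externality is negative.

\subsection{Our Contribution}

Let $n\ge3$, $0<\alpha<1$ and $\gamma=\alpha/(1-\alpha)$. Symmetric mixed equilibria always exist. Our results hold for all of them, with no assumption on their support or regularity.

First, we show that congestion cannot be seen on a large scale. The distribution function of every equilibrium is within $6/\sqrt{n-1}$ of the uniform one, whatever the value of $\alpha$ (Theorem~\ref{thm:macro}). For uniform clients, this carries the conclusion of Osborne \& Pitchik over to Kohlberg's model, with a rate.

Our main contribution concerns the scale $1/n$. If $\gamma\ge6n^2$, then all but $12n^2/\gamma$ of the probability lies in $n-1$ \emph{districts} of radius $n/(4\gamma)$ around the points $k/n$ (Theorem~\ref{thm:districts}). As $\alpha\to1$, the weights of the districts tend to the gaps between the medians of the order statistics of $n-2$ uniform points. There are more firms than districts, so in this limit some firms must meet. For large $n$, a given firm shares its district with probability about $1-1/e$.

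Next, we show that $n^2$ is the scale at which the districts merge. For $n\to\infty$ and $n^2/\gamma\to\tau\in(0,\infty)$ we determine the distribution function in the interior of the market up to $o(1/n)$ (Theorem~\ref{thm:critical}). In the limit, the districts near $x$ cover a fraction $\min\{1,\tau x(1-x)\}$ of the street.

Finally, we show that districts do not require $\gamma$ to be large compared with $n$. If $n\to\infty$ and $\alpha\to1$ at arbitrary rates, then districts form at $\frac1n,\frac2n,\frac3n,\dots$, and their expected numbers of facilities tend to $0.693,\ 0.985,\ 0.996,\dots$ (Theorem~\ref{thm:ends}).

\section{Model and Preliminaries}

There are $n\ge3$ facilities, each of which chooses a location in $[0,1]$, and a unit mass of clients distributed uniformly on $[0,1]$. The clients observe the locations $s_1,\dots,s_n$ and then choose a facility. The \emph{load} $\ell_i$ of facility $i$ is the mass of its clients, and it is also the utility of the facility. After division by $1-\alpha$, the cost of client $z$ at facility $i$ is $|z-s_i|+\gamma\ell_i$. Throughout we write
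\[
N=n-1,\qquad \theta=\frac{n^2}{\gamma},\qquad r=\frac{\theta}{4n},\qquad \sgn0=0 .
\]

\paragraph{Client Equilibrium}
We use the following facts from~\cite{peters}; see also~\cite[Sections 2 and 3]{feldotto}. Every placement has a client equilibrium, and all its client equilibria have the same loads. If $s_1\le\dots\le s_n$, there is a unique client equilibrium in which facility $i$ serves an interval $[\beta_{i-1},\beta_i]$, where $0=\beta_0\le\dots\le\beta_n=1$. The client at the \emph{border} $\beta_j$ is indifferent between $j$ and $j+1$, that is,
\begin{equation}\label{eq:border}
\gamma(\ell_{j+1}-\ell_j)=|\beta_j-s_j|-|\beta_j-s_{j+1}|=\int_{s_j}^{s_{j+1}}\sgn(\beta_j-t)\,dt\qquad(1\le j\le N).
\end{equation}
We always use this client equilibrium. Client $z$ pays $C(z)=\min_i(|z-s_i|+\gamma\ell_i)$, which is $1$-Lipschitz in $z$. All loads are positive, since an unused facility would attract the clients next to it. We let $M(t)$ be the number of facilities in $[0,t]$, and $\Lambda(t)=\beta_{M(t)}$ their total load.

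System~\eqref{eq:border} is the first-order condition of a strictly convex function of $(\beta_1,\dots,\beta_N)$, so it determines the borders. The graph of its solution is a finite union of compact polyhedra, and co-located facilities have equal loads. Hence the utilities are continuous and piecewise affine in the locations.

\paragraph{Symmetric Mixed Equilibrium}
Let $F$ be the distribution function of a probability measure on $[0,1]$. Draw $N$ \emph{competitors} independently from $F$, let $u(x)$ be the load of one further facility at $x$, and put $U(x)=\E u(x)$. We call $F$ an \emph{equilibrium} if every point of its support maximizes $U$. Together with the client equilibria, this is an exact subgame perfect equilibrium. The loads sum to one, so in an equilibrium
\begin{equation}\label{eq:eq}
U\le 1/n\ \text{ on }[0,1],\qquad U=1/n\ \text{ on the support of }F .
\end{equation}
An equilibrium exists, because every symmetric game with a compact strategy space and continuous utilities has a symmetric mixed equilibrium~\cite{becker}. From now on $F$ is an arbitrary equilibrium, and limit statements refer to arbitrary sequences of equilibria. When convenient we write the competitors as $F^{-1}(\xi_1),\dots,F^{-1}(\xi_N)$, where the $\xi_j$ are independent and uniform on $[0,1]$ and $F^{-1}(p)=\min\{t:F(t)\ge p\}$. The mirror image of an equilibrium is again an equilibrium.

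\section{Analytical Results}

We begin with three lemmas about fixed placements. Let $L$ be the $N\times N$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Its inverse $G$ has entries $G_{jk}=n\,g(j/n,k/n)$, where $g(x,t)=\min\{x,t\}-xt\in[0,\frac14]$.

\begin{lemma}\label{lem:borders}
The function $\lambda(t)=\ell_1+\gamma^{-1}\int_{s_1}^t\sgn(\Lambda(z)-z)\,dz$ satisfies $\lambda(s_i)=\ell_i$ for all $i$, and
\begin{equation}\label{eq:green}
n\beta_j-j=-\theta\int_0^1 g\Big(\frac jn,\frac{M(t)}n\Big)\sgn(\Lambda(t)-t)\,dt .
\end{equation}
In particular, $|\ell_i-\ell_j|\le|s_i-s_j|/\gamma$ and $|\beta_j-j/n|\le r$.
\end{lemma}

\begin{proof}
We have $\Lambda=\beta_j$ on $(s_j,s_{j+1})$, so summing~\eqref{eq:border} gives the first claim. The vector $\delta_j=\beta_j-j/n$ satisfies $(L\delta)_j=\ell_j-\ell_{j+1}$. Multiplying by $G$ and inserting~\eqref{eq:border} gives~\eqref{eq:green}.
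\end{proof}

\begin{lemma}\label{lem:entry}
Consider a placement with loads $\tilde\ell_i$ and client costs $\tilde C$. Add a facility at $z$, and let $u(z)$ be its load. Then no old load increases, so the old loads decrease by $u(z)$ in total. Moreover,
\[
\int_0^1u(z)\,dz\ge\frac14\sum_i\tilde\ell_i^{\,2}\qquad\text{and}\qquad \tilde C(z)\le2(1+\gamma)\,u(z).
\]
\end{lemma}

\begin{proof}
Suppose that the set $T$ of old facilities whose load increases is nonempty. Then some client moves from an old facility $j\notin T$ to a facility $i\in T$. Adding her optimality conditions before and after the entry gives $\ell_i-\tilde\ell_i\le\ell_j-\tilde\ell_j\le0$, a contradiction.

Write $u=u(z)$. After the entry, every old facility costs client $t$ at least $\tilde C(t)-\gamma u$. Let $[p,q]$ be an old client interval containing $z$, and let $i$ be its facility. If $u<(q-p)/2$, then every $t\in[p,q]$ with $|t-z|\le|t-s_i|$ strictly prefers the new facility, because
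\[
|t-z|+\gamma u<|t-s_i|+\gamma(q-p)-\gamma u=\tilde C(t)-\gamma u .
\]
These clients include $[p,z]$ or $[z,q]$. So $u\ge\min\{z-p,q-z\}$ in every case, and integration gives the first inequality. For each $\eps>0$, some client within distance $u+\eps$ of $z$ uses an old facility. This yields $\tilde C(z)-(u+\eps)-\gamma u\le u+\eps+\gamma u$, and the second inequality follows.
\end{proof}

We now compute the gain from a small move. Fix $N$ competitors and place a facility at a point $x$ that none of them occupies. Let $K$ be the number of competitors to the left of $x$, so that the facility serves $[\beta_K,\beta_{K+1}]$. This interval need not contain $x$. Put
\[
d_j=\sgn(\beta_j-s_j)-\sgn(\beta_j-s_{j+1})\in\{0,1,2\},
\]
and note that $d_j=0$ unless $s_j\le\beta_j\le s_{j+1}$.

\begin{lemma}\label{lem:slope}
There are numbers $a,b\ge0$, depending on the placement, such that for all but finitely many $x$ we have $\gamma u'(x)=S$, where
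\[
S=a\sgn(\beta_{K+1}-x)+b\sgn(\beta_K-x).
\]
They have the following properties.
\begin{enumerate}
\item[(a)] $\frac Nn-\frac{2N}{\gamma}\le a+b\le\frac Nn$. In particular, $|S|\le1$ and $u$ is $1/\gamma$-Lipschitz.
\item[(b)] $S\ge\frac12$ if $x<\beta_K$, and $S\le-\frac12$ if $x>\beta_{K+1}$.
\item[(c)] Both $|a-\frac{N-K}{n}|$ and $|b-\frac Kn|$ are at most $\min\big\{\frac\theta4,\ \frac{\theta}{4n}\sum_jd_j,\ (K+1)\sqrt{2/\gamma}\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\operatorname{diag}(d_j)$ and $R=(L+D/\gamma)^{-1}$. Let $e_1,\dots,e_N$ be the unit vectors, let $e_0=e_n=0$, and define
\[
v=e_{K+1}-e_K,\qquad a=v^\top Re_{K+1},\qquad b=-v^\top Re_K .
\]
Outside a finite set of values of $x$, the borders are locally affine in $x$, and each difference $\beta_j-s_k$ locally has a constant sign, possibly zero. Differentiating~\eqref{eq:border} there gives
\[
(\gamma L+D)\beta'=\sgn(\beta_{K+1}-x)\,e_{K+1}-\sgn(\beta_K-x)\,e_K .
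\]
Since $u'=v^\top\beta'$, this proves $\gamma u'=S$.

The matrix $L+D/\gamma$ is positive definite with nonpositive off-diagonal entries, so $R\ge0$ entrywise. Hence also $G-R=GDR/\gamma\ge0$. Column $k$ of $R$, extended by zero at $0$ and $n$, is convex on $\{0,\dots,k\}$ and on $\{k,\dots,n\}$. It is therefore largest at $k$, which gives $a,b\ge0$. We also record that
\begin{equation}\label{eq:Gv}
(Gv)_j=\mathbf 1[j>K]-j/n\in[-1,1],\qquad v^\top Gv=N/n .
\end{equation}

(a) We have $a+b=v^\top Rv$, and $G-GDG/\gamma\preceq R\preceq G$ as quadratic forms. Now use~\eqref{eq:Gv} and $\sum_jd_j\le2N$.

(b) If $x<\beta_K$, then $K\ge1$, $d_K=0$ and $S=a+b$. By the Cauchy--Schwarz inequality, $1=(v^\top e_K)^2\le(v^\top Rv)(e_K^\top R^{-1}e_K)=2(a+b)$. The other case is symmetric.

(c) Let $q=Rd/\gamma$ and $q_0=q_n=0$. By~\eqref{eq:Gv} and $G-R=GDR/\gamma$, the two errors are at most $q_{K+1}$ and $q_K$. The first two bounds follow from $R\le G$, $\sum_jG_{kj}=k(n-k)/2\le n^2/8$ and $G_{kj}\le n/4$. For the third, put $h=\sqrt{2/\gamma}$ and $\bar q_j=1-e^{-hj}$. Then $\gamma(L\bar q)_j\ge\gamma(2\cosh h-2)e^{-hj}\ge d_je^{-hj}$, so $(\gamma L+D)\bar q\ge d$. As $R\ge0$, we get $q_j\le\bar q_j\le hj$.
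\end{proof}

For random competitors, put $V(x)=\E S$ whenever $x$ is not an atom of $F$. Whenever we write $V(x)$, we assume that $x$ is such a point. By Fubini's theorem, $\gamma U'=V$ almost everywhere. We do not know the support of $F$, so we cannot simply solve $V=0$. The next lemma takes the place of that equation.

\begin{lemma}\label{lem:compare}
Let $z\in[0,1]$.
\begin{enumerate}
\item[(a)] If $p\ge0$ and $V(t)>0$ for almost all $t<z$ with $F(t)>p$, then $F(t)\le p$ for all $t<z$.
\item[(b)] If $0<p\le1$ and $V(t)<0$ for almost all $t>z$ with $F(t)<p$, then $F(z)\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, then $t^*=\inf\{t:F(t)>p\}$ is a support point with $t^*<z$, and $U$ increases strictly on $[t^*,z]$. If (b) fails, then $t^*=F^{-1}(p)$ is a support point with $t^*>z$, and $U$ decreases strictly on $[z,t^*]$. Both contradict~\eqref{eq:eq}.
\end{proof}

\subsection{The Market at Large}

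Our first theorem covers the whole parameter range. The quantity $\Lambda(x)-x$ is the net flow of clients across $x$. Its mean is $F(x)-x$ and its variance is small. If the mean were large, the flow would usually have the same direction, and a facility at $x$ would gain by moving against it.

\begin{theorem}\label{thm:macro}
For all $n\ge3$ and $0<\alpha<1$, every equilibrium satisfies $|F(x)-x|\le6/\sqrt{n-1}$ for all $x\in[0,1]$.
\end{theorem}

\begin{proof}
Draw $N$ competitors and one more facility from $F$. Let $\ell_i$ and $\Lambda$ refer to this placement, let $\ell^+$ be the load of the extra facility, and let $\tilde\ell_i$ be the loads without it. By~\eqref{eq:eq}, $\E\Lambda(x)=n\int_{[0,x]}U\,dF=F(x)$. By exchangeability and Lemma~\ref{lem:entry},
\[
\E\sum_i\ell_i^2\le\frac nN\,\E\sum_i\tilde\ell_i^{\,2}\le\frac{4n}N\int_0^1U(z)\,dz\le\frac4N .
\]
By Lemma~\ref{lem:entry} again, deleting a facility changes $\Lambda(x)$ by at most the load of that facility. The Efron--Stein inequality~\cite[Theorem 3.1]{blm} states that $\Var Z\le\sum_i\E(Z-Z_i)^2$ if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th of them. It gives $\Var\Lambda(x)\le4/N$, and so $\E(F(x)-\Lambda(x))_+\le1/\sqrt N$.

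Now move the extra facility to $x$. In the new placement, $\beta_K\ge\Lambda(x)-\ell^+-u(x)$ by Lemma~\ref{lem:entry}. Therefore
\[
\E(F(x)-\beta_K)_+\le\frac1{\sqrt N}+\frac2n\le\frac2{\sqrt N}.
\]
If $F(x)-x>6/\sqrt N$, then $\Prob(\beta_K\le x)<\frac13$, and Lemma~\ref{lem:slope}(a,b) gives $V(x)>\frac12\cdot\frac23-\frac13=0$. Lemma~\ref{lem:compare}(a) thus yields $F(t)\le z+6/\sqrt N$ whenever $t<z$. Letting $z\downarrow t$ proves the upper bound. The lower bound follows by reflection.
\end{proof}

\subsection{Formation of Districts}

For $1\le k\le n-2$ let
\[
h_k(p)=\Prob(\Bin(n-2,p)\ge k),
\]
and define $m_k$ by $h_k(m_k)=\frac12$. Thus $m_k$ is the median of the $k$-th smallest of $n-2$ independent uniform points in $[0,1]$. Put $m_0=0$ and $m_{n-1}=1$. For $1\le k\le n-1$, the $k$-th \emph{district} is $I_k=[\frac kn-r,\frac kn+r]$, and its \emph{weight} is $w_k=m_k-m_{k-1}$. The first weights are as follows.
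\[
\begin{array}{c|l}
n&w_1,\dots,w_{n-1}\\\hline
3&\frac12,\quad\frac12\\[2pt]
4&1-2^{-1/2},\quad\sqrt2-1,\quad1-2^{-1/2}\\[2pt]
5&1-2^{-1/3},\quad2^{-1/3}-\frac12,\quad2^{-1/3}-\frac12,\quad1-2^{-1/3}
\end{array}
\]

\begin{theorem}\label{thm:districts}
Let $n\ge3$ and $\gamma\ge6n^2$. In every equilibrium, the probability of district $I_k$ differs from $w_k$ by at most $12\theta/(n-1)$, and the probability of locating outside all districts is at most $12\theta$.
\end{theorem}

To see where the medians come from, suppose that $\theta$ were $0$ and that $\frac kn<x<\frac{k+1}n$. By Lemmas~\ref{lem:borders} and~\ref{lem:slope}, the slope $S$ would equal
\begin{equation}\label{eq:Sk}
S_k=\frac{N-K}{n}\sgn\big(K-k+\tfrac12\big)+\frac Kn\sgn\big(K-k-\tfrac12\big).
\end{equation}
This is $N/n$ for $K>k$, it is $(N-2k)/n$ for $K=k$, and it is $-N/n$ for $K<k$. Here $K\sim\Bin(N,F(x))$. Discarding a random one of the $N$ trials shows that $h_k(F(x))=\Prob(K>k)+(1-k/N)\Prob(K=k)$. Hence
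\begin{equation}\label{eq:ESk}
\E S_k=\frac Nn\big(2h_k(F(x))-1\big),
\end{equation}
which vanishes exactly if $F(x)=m_k$. The next lemma controls the error for $\theta>0$. Let
\[
\pi_k=\Prob(\Bin(N,k/N)=k)=\max_p\Prob(\Bin(N,p)=k).
\]
Since $k$ is the mode of $\Bin(N,k/N)$, we have $\pi_k\ge1/n$.

\begin{lemma}\label{lem:plateau}
Let $1\le k\le n-2$ and $\theta\pi_k\le\frac16$. Then $F(x)\le m_k+6\theta/N$ for $x<\frac{k+1}n-r$, and $F(x)\ge m_k-6\theta/N$ for $x>\frac kn+r$.
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first claim. Let $x<\frac{k+1}n-r$, so that $\beta_{k+1}>x$ for every placement. By Lemma~\ref{lem:slope}(a,c), we have $S=a+b\ge S_k-2N/\gamma$ if $K>k$, we have $S\ge a-b\ge S_k-\theta/2$ if $K=k$, and we have $S\ge-(a+b)\ge S_k$ if $K<k$. Using~\eqref{eq:ESk}, $n/\gamma\le\theta\pi_k$ and $n/N\le\frac32$, we obtain
\begin{equation}\label{eq:Vlower}
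\frac{n}{2N}V(x)\ge h_k(F(x))-\frac12-\frac n\gamma-\frac{n}{4N}\theta\pi_k\ge h_k(F(x))-\frac12-\frac32\theta\pi_k .
\end{equation}
The derivative
\begin{equation}\label{eq:hprime}
h_k'(p)=N\pi_k\Big(\frac{Np}{k}\Big)^{k-1}\Big(\frac{N(1-p)}{N-k}\Big)^{N-k-1}
\end{equation}
is log-concave. So $h_k'\circ h_k^{-1}$, whose derivative is $(\log h_k')'\circ h_k^{-1}$, is concave on $(0,1)$. It is nonnegative and takes the value $N\pi_k$, and hence it is at least $N\pi_k/4$ on $[\frac14,\frac34]$. As $\frac32\theta\pi_k\le\frac14$, it follows that $h_k^{-1}(\frac12+\frac32\theta\pi_k)\le m_k+6\theta/N$. By~\eqref{eq:Vlower}, $F(x)>m_k+6\theta/N$ implies $V(x)>0$. Now apply Lemma~\ref{lem:compare}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:districts}]
Since $\theta\le\frac16$, Lemma~\ref{lem:plateau} shows that $|F-m_k|\le6\theta/N$ on the open interval between $I_k$ and $I_{k+1}$. If $x<\frac1n-r$, then $\beta_1>x$. In this case Lemma~\ref{lem:slope} gives $S\ge\frac12$ for $K\ge1$, and $S\ge a-b\ge N/n-\theta/2>0$ for $K=0$. By Lemma~\ref{lem:compare}(a) with $p=0$, there is no mass to the left of $I_1$. By reflection there is none to the right of $I_{n-1}$. Both claims follow by taking differences of $F$.
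\end{proof}

For large $n$ we need the standard expansion of the medians,
\begin{equation}\label{eq:median}
nm_k=k+\frac{5k/n-1}{3}+o(1),
\end{equation}
which holds uniformly for $k/n$ in compact subsets of $(0,1)$. To derive it, we use Uspensky's formula~\cite[Chapter VII]{uspensky}. With $\sigma^2=\nu p(1-p)\ge25$, $y=(j+\frac12-\nu p)/\sigma$ and the standard normal distribution function $\Phi$, it states that
\[
\Prob(\Bin(\nu,p)\le j)=\Phi(y)+\frac{1-2p}{6\sigma}(1-y^2)\Phi'(y)+O(\sigma^{-2}),
\]
with an absolute constant. Take $\nu=n-2$, $j=k-1$ and $p=m_k$, which is $k/n+o(1)$ by the law of large numbers. The left side is $\frac12$, so $\sigma y=-(1-2p)/6+o(1)$. This rearranges to~\eqref{eq:median}.

\begin{corollary}\label{cor:mindiff}
(a) For fixed $n\ge3$ and $\alpha\to1$, all equilibria converge weakly to $\sum_kw_k\delta_{k/n}$. The probability that some district contains at least two facilities tends to $1$.

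(b) If $n\to\infty$ and $\gamma/n^2\to\infty$, then the number of competitors within distance $2r=o(1/n)$ of a given facility converges in law to $\Poi(1)$. It is positive with probability tending to $1-1/e$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:districts} and the pigeonhole principle. In (b), Theorems~\ref{thm:macro} and~\ref{thm:districts} show that with probability $1-2\eps-o(1)$ the facility lies in a district $I_k$ with $\eps\le k/n\le1-\eps$. Its neighborhood of radius $2r$ then contains $I_k$ and meets no other district. By Lemma~\ref{lem:plateau} and~\eqref{eq:median}, this neighborhood has probability $(1+o(1))/n$.
\end{proof}

\noindent For independent uniform locations, the probability in (b) would tend to $0$.

\subsection{Merging of Districts}

If $\theta$ is of order one, the borders fluctuate on the scale of their spacing. We show that the districts take the shape of these fluctuations. Let $B$ and $B^*$ be independent standard Brownian bridges. For $\tau>0$ and $0<x<1$ define
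\[
W=\int_0^1t\sgn B_t\,dt,\qquad W^*=\int_0^1t\sgn B^*_t\,dt,\qquad \Delta_x=\tau x(1-x)\big(xW+(1-x)W^*\big).
\]
Given $|B|$, the signs of the infinitely many excursions of $B$ are independent and fair. So $W$ is conditionally a sum of infinitely many nonzero terms with random signs, and by the Littlewood--Offord inequality it has no atoms. For $0<c<1$, the bridge stays with positive probability uniformly close to a given continuous function that vanishes at $0$ and $1$, is negative on $(0,c)$ and is positive on $(c,1)$. Then $W$ is close to $\frac12-c^2$. Hence $W$ has support $[-\frac12,\frac12]$. It follows that $\Delta_x$ is symmetric, has no atoms, and has support $[-\frac\tau2x(1-x),\frac\tau2x(1-x)]$.

\begin{theorem}\label{thm:critical}
Let $n\to\infty$ and $n^2/\gamma\to\tau\in(0,\infty)$. Then every sequence of equilibria satisfies
\[
nF(x)=\E\lfloor nx+\Delta_x\rfloor+\frac{5x-1}{3}+o(1),
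\]
uniformly for $x$ in compact subsets of $(0,1)$.
\end{theorem}

\begin{proof}
Write $H_n(x)=\E\lfloor nx+\Delta_x\rfloor+(5x-1)/3$.

\emph{Step 1: a first estimate.} For $k/n$ in a compact subset of $(0,1)$, the probability $\pi_k$ is of order $n^{-1/2}$. So Lemma~\ref{lem:plateau} applies for large $n$. Together with~\eqref{eq:median} and $r=O(1/n)$, it gives
\begin{equation}\label{eq:apriori}
F(t)=t+O(1/n)\qquad\text{locally uniformly in }(0,1).
\end{equation}

\emph{Step 2: the borders near a facility.} Place a facility at points $x_n\to x\in(0,1)$ that are not atoms. Let $k=\lfloor nx_n\rfloor$, and assume that $nx_n-k\to\varphi\in[0,1]$. Fix an integer $c$ and condition on $K=k+c$. Then $k+c$ of the $\xi_j$ are independent and uniform on $[0,F(x_n)]$, and the others are independent and uniform on $[F(x_n),1]$. By~\eqref{eq:apriori}, $k+c=NF(x_n)+O(1)$. Donsker's theorem for the two samples shows that the process $n^{-1/2}(\#\{j:\xi_j\le t\}-Nt)$ converges in law to
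\[
Y_t=\begin{cases}\sqrt x\,B_{t/x},&t\le x,\\ \sqrt{1-x}\,B^*_{(1-t)/(1-x)},&t\ge x.\end{cases}
\]
By Skorokhod's representation we may assume that the convergence is uniform, almost surely. We have $M(t)=\#\{j:\xi_j\le F(t)\}+O(1)$, and $\Lambda(t)=M(t)/n+O(1/n)$ by Lemma~\ref{lem:borders}. So~\eqref{eq:apriori} yields
\begin{equation}\label{eq:flow}
\sqrt n\,(\Lambda(t)-t)\to Y_t\qquad\text{locally uniformly in }(0,1).
\end{equation}
Almost surely, $Y_t\ne0$ for almost all $t$. Dominated convergence in~\eqref{eq:green} gives, for $j=k+O(1)$,
\[
n\beta_j-j\to-\tau\int_0^1g(x,t)\sgn Y_t\,dt=-\tau\big((1-x)x^2W+x(1-x)^2W^*\big)=-\Delta_x .
\]
If $d_j\ne0$, then $s_j\le\beta_j\le s_{j+1}$, and hence $\Lambda(\beta_j-)\le\beta_j\le\Lambda(\beta_j)$. For $j=\lfloor nt\rfloor$ with $Y_t\neq0$, this contradicts~\eqref{eq:flow} once $n$ is large. Thus $\frac1n\sum_jd_j\to0$, and Lemma~\ref{lem:slope}(c) gives $a\to1-x$ and $b\to x$. Since $\Delta_x$ has no atoms, we conclude that
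\begin{equation}\label{eq:cond}
\E[S\mid K=k+c]\to(1-x)\,\E\sgn(c+1-\varphi-\Delta_x)+x\,\E\sgn(c-\varphi-\Delta_x).
\end{equation}

\emph{Step 3: the expected slope.} We compare $S$ with $S_k$ from~\eqref{eq:Sk}. Suppose that $|K-k|>\tau/4+3$ and that $n$ is large. By Lemma~\ref{lem:borders}, $\beta_K-x_n$ and $\beta_{K+1}-x_n$ both have the sign of $K-k$, and so $|S-S_k|\le2N/\gamma=o(\pi_k)$. Each of the remaining values of $K$ has probability $(1+o(1))\pi_k$, by~\eqref{eq:apriori} and the local limit theorem. For $y\notin\mathbb Z$ we have
\[
\sum_{c\in\mathbb Z}\big(\sgn(c-y)-\sgn(c-\tfrac12)\big)=-2\lfloor y\rfloor .
\]
Subtracting the limit of $S_k$ from~\eqref{eq:cond} and summing over $c$ therefore gives
\[
\E(S-S_k)=\pi_k\big(-2\,\E\lfloor\varphi+\Delta_x\rfloor+o(1)\big).
\]
By~\eqref{eq:hprime}, $h_k'=(1+o(1))n\pi_k$ between $m_k$ and $F(x_n)$. So~\eqref{eq:ESk} gives $\E S_k=2\pi_k(nF(x_n)-nm_k+o(1))$. Adding the two expressions and using~\eqref{eq:median}, we obtain
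\begin{equation}\label{eq:Vcrit}
V(x_n)=2\pi_k\big(nF(x_n)-H_n(x_n)+o(1)\big).
\end{equation}
Every sequence of non-atoms in a compact subset of $(0,1)$ has a subsequence as in Step~2. Hence~\eqref{eq:Vcrit} holds locally uniformly.

\emph{Step 4: comparison.} The function $H_n$ is continuous on $(0,1)$, since $\Delta_x$ has no atoms. It is increasing for large $n$, since $x\mapsto\Delta_x$ is Lipschitz with a deterministic constant. Fix $\eps>0$, let $z$ range over a compact subset of $(0,1)$, and put $p=(H_n(z)+\eps)/n=z+O(1/n)$. By~\eqref{eq:apriori} and the monotonicity of $F$, every $t<z$ with $F(t)>p$ is within $O(1/n)$ of $z$. Such a $t$ satisfies $nF(t)-H_n(t)>\eps$, so $V(t)>0$ for large $n$ by~\eqref{eq:Vcrit}. Lemma~\ref{lem:compare}(a) gives $nF(t)\le H_n(z)+\eps$ for all $t<z$, and we let $z\downarrow t$. In the same way, Lemma~\ref{lem:compare}(b) with $p=(H_n(z)-\eps)/n$ gives $nF(z)\ge H_n(z)-\eps$.
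\end{proof}

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:critical}, let $k_n$ be integers with $k_n/n\to x\in(0,1)$. Then the rescaled locations $\{ns_i-k_n\}$ converge in law to a Poisson process on $\mathbb R$ whose intensity measure is the sum over $j\in\mathbb Z$ of the laws of $j+\Delta_x$. The support of this measure has gaps if and only if $\tau x(1-x)<1$, and each gap then has length $1-\tau x(1-x)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:critical}, the expected number of rescaled locations in $(y,y']$ tends to
\[
\E\big(\lfloor y'+\Delta_x\rfloor-\lfloor y+\Delta_x\rfloor\big)=\sum_{j\in\mathbb Z}\Prob(y<j-\Delta_x\le y').
\]
The locations are independent and identically distributed, so the Poisson limit theorem applies. The symmetry and the support of $\Delta_x$ were determined above.
\end{proof}

\noindent Thus the limiting districts are separated throughout the market if $\tau<4$. If $\tau\ge4$, they touch or overlap exactly where $|x-\frac12|\le\frac12\sqrt{1-4/\tau}$.

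\subsection{The Ends of the Market}

Corollary~\ref{cor:threshold} suggests that the outermost districts are the most robust. We now show that they need no relation between $n$ and $\gamma$. Let $\mu_0=0$, and for $k\ge1$ define $\mu_k$ by $\Prob(\Poi(\mu_k)\ge k)=\frac12$. Thus $\mu_1=\ln2$, $\mu_2\approx1.678$ and $\mu_3\approx2.674$.

\begin{theorem}\label{thm:ends}
Let $n\to\infty$ and $\alpha\to1$ at arbitrary rates. For every fixed integer $k\ge0$ and every $t\in(k,k+1)$, every sequence of equilibria satisfies $nF(t/n)\to\mu_k$.
\end{theorem}

\noindent Equivalently, for given $t$ and $\eps$ there are $\alpha_0<1$ and $n_0$ such that $|nF(t/n)-\mu_k|<\eps$ for all $\alpha\in[\alpha_0,1)$ and all $n\ge n_0$. In the limit, the number of facilities at $k/n$ is $\Poi(\mu_k-\mu_{k-1})$.

The bound $|\beta_j-j/n|\le r$ is of no use here, since $\theta$ may be unbounded. Instead we use the equilibrium condition to show that the first borders are close to the lattice with high probability. We may assume that $\gamma\ge1$. By Lemma~\ref{lem:entry} and~\eqref{eq:eq}, the client costs with only the $N$ competitors present then satisfy
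\begin{equation}\label{eq:cost}
\E\tilde C(z)\le4\gamma/n\qquad\text{for all }z\in[0,1].
\end{equation}

\begin{lemma}\label{lem:mass}
Let $\gamma\ge1$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $0<\kappa\le\min\{N,\gamma/14\}$ and $t\ge14(7\kappa+1)/n$, then $NF(t)\ge\kappa$.
\item[(b)] If $t\ge t_0:=16\gamma/n$, then $F(t)\ge t/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Place a facility at a point $x>t$ with $NF(x)<\kappa$. By Markov's inequality, with probability at least $\frac57$ we have both $K\le7\kappa$ and $u(x)\le7/n$. In that case Lemma~\ref{lem:borders} gives
\[
\beta_{K+1}\le(K+1)u(x)+Kx/\gamma\le t/2+x/2<x .
\]
So $V(x)\le-\frac12\cdot\frac57+\frac27<0$, and Lemma~\ref{lem:compare}(b) applies.

(b) With only the competitors present, the clients $z\le t/2$ with $\tilde C(z)\le8\gamma/n$ have expected mass at least $t/4$, by~\eqref{eq:cost}. They use facilities that lie in $[0,t]$ and have load at most $8/n$. Hence $NF(t)\ge nt/32$.
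\end{proof}

\begin{lemma}\label{lem:conc}
If $n\to\infty$ and $\gamma\to\infty$, then $nu(0)\to1$ in probability.
\end{lemma}

\begin{proof}
Consider the competitors together with a facility at $s_1=0$, and let $Z=n\ell_1=nu(0)$. A star denotes an independent copy. We show that $\E Z\to1$, that $\E Z^2$ is bounded, and that $Z-Z^*\to0$ in probability. Then $\E|Z-\E Z|\le\E|Z-Z^*|\to0$, which proves the lemma.

\emph{The mean.} By Lemma~\ref{lem:mass}(a) with $\kappa=1$, the support of $F$ meets $[0,112/n]$. Since $U$ is $1/\gamma$-Lipschitz, \eqref{eq:eq} gives $1-112/\gamma\le\E Z\le1$.

\emph{The second moment.} Let $\xi_{(1)}\le\dots\le\xi_{(N)}$ be the sorted $\xi_j$, so that $s_{j+1}=F^{-1}(\xi_{(j)})$. Put $Q=\max_j\xi_{(j)}/j$ and $y=\ell_1-16/n$. Suppose that $y>32Q$. We show by induction that all loads are at least $y$. For the facilities in $[0,t_0]$, this follows from Lemma~\ref{lem:borders}. If $s_{j+1}>t_0$ and $\ell_1,\dots,\ell_j\ge y$, then Lemma~\ref{lem:mass}(b) gives $s_{j+1}\le32\xi_{(j)}<jy\le\beta_j$, and~\eqref{eq:border} gives $\ell_{j+1}\ge\ell_j$. So $y\le1/n$. In every case, therefore, $Z\le17+32nQ$. The sequence $\xi_{(j)}/j$ is a reverse martingale, so Doob's inequality yields $\E Q^2\le4\,\E\xi_{(1)}^2\le8/n^2$.

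\emph{Two copies.} Fix $0<\eps<1$ and $T\ge16$, and let $t_1=\eps\gamma/n$ and $t_2=\min\{1,T\gamma/n\}$. We bound the probability that $Z-Z^*\ge4\eps$. If $t_1\ge1$, this probability is $0$, because Lemma~\ref{lem:borders} gives $|Z-1|\le n/\gamma\le\eps$. So assume that $t_1<1$. Then $NF(t_1)\to\infty$ by Lemma~\ref{lem:mass}(a).

Whenever $Np_n\to\infty$, we have
\[
\sup_p\frac{|\#\{j:\xi_j\le p\}-Np|}{N\max\{p,p_n\}}\to0\qquad\text{in probability.}
\]
For $p\ge p_n$ this is Doob's inequality for the reverse martingale $\#\{j:\xi_j\le p\}/p$. For $p\le p_n$ it follows from Chebyshev's inequality on a finite grid and monotonicity. Taking $p_n=F(t_1)$, we get
\[
\eta:=\sup_{t\ge t_1}\ \sup_{z\le t}\frac{|M(z)-M^*(z)|}{M(t)}\to0\qquad\text{and}\qquad\frac{M(t_2)}{NF(t_2)}\to1
\]
in probability. As $\E Z^*\le1$, with probability $1-o(1)$ we have $\eta(Z^*+2T)\le\eps/2$ and $M(t_2)\ge nF(t_2)/2$.

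Suppose that these two inequalities hold and that $Z-Z^*\ge4\eps$. The functions $\lambda$ and $\lambda^*$ of Lemma~\ref{lem:borders} are $1/\gamma$-Lipschitz, so $\lambda-\lambda^*\ge2\eps/n$ on $[0,t_1]$. Let $t\in[t_1,t_2]$ be such that $\lambda-\lambda^*\ge\eps/n$ on $[0,t]$. Since $\Lambda(t)=\int_{[0,t]}\lambda\,dM$, integration by parts gives
\begin{align}
\Lambda(t)-\Lambda^*(t)&=\int_{[0,t]}(\lambda-\lambda^*)\,dM+\int_{[0,t]}\lambda^*\,d(M-M^*)\notag\\
&\ge\frac{\eps M(t)}n-\eta M(t)\Big(\ell_1^*+\frac{2t}\gamma\Big)\ \ge\ \frac{\eps M(t)}{2n}.\label{eq:two}
\end{align}
By the definition of $\lambda$, the difference $\lambda-\lambda^*$ is nondecreasing on any interval on which $\Lambda\ge\Lambda^*$. So it cannot fall from $2\eps/n$ to $\eps/n$ within $[t_1,t_2]$, and~\eqref{eq:two} holds at $t=t_2$. This is impossible if $t_2=1$, since $\Lambda(1)=\Lambda^*(1)=1$. Otherwise $t_2=T\gamma/n\ge t_0$, and Lemma~\ref{lem:mass}(b) gives $\Lambda(t_2)-\Lambda^*(t_2)\ge\eps t_2/128$. One of $\Lambda(t_2)$ and $\Lambda^*(t_2)$ then differs from $t_2$ by more than $y_0=\eps t_2/300$.

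If $\Lambda(t_2)>t_2+y_0$, then the client at $t_2+y_0$ uses a facility in $[0,t_2]$ and pays at least $y_0$. If $\Lambda(t_2)<t_2-y_0$, then likewise the client at $t_2-y_0$ pays at least $y_0$. We have $C\le\tilde C$ by Lemma~\ref{lem:entry}, so~\eqref{eq:cost} bounds the probability of each event by $4\gamma/(ny_0)$. Altogether,
\[
\limsup\Prob(Z-Z^*\ge4\eps)\le\frac{4800}{\eps T}.
\]
Now let $T\to\infty$ and use the symmetry between the two copies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
Place a facility at points $x_n=O(1/n)$ that are not atoms. Since $u$ is $1/\gamma$-Lipschitz, Lemma~\ref{lem:conc} gives $nu(x_n)\to1$ in probability. For fixed $j$, the variable $ns_j$ is bounded in probability by Lemma~\ref{lem:mass}(a). Hence $n\ell_j\to1$ by Lemma~\ref{lem:borders}, and
\begin{equation}\label{eq:pinned}
n\beta_j\to j\qquad\text{in probability, for every fixed }j .
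\end{equation}
If in addition $nF(x_n)\to\mu'<\infty$, then $K$ converges in law to $\Poi(\mu')$. The last bound in Lemma~\ref{lem:slope}(c) then gives $a\to1$ and $b\to0$ in probability.

For the upper bound, let $t<t'<k+1$ and $\mu>\mu_k$. Consider any points $x_n<t'/n$ with $nF(x_n)>\mu$, and pass to a subsequence with $nF(x_n)\to\mu'\in[\mu,\infty]$. By~\eqref{eq:pinned}, $\beta_{k+1}>x_n$ with probability $1-o(1)$. If $\mu'=\infty$, then also $K>k$ with probability $1-o(1)$, and $V(x_n)\ge\frac12-o(1)$ by Lemma~\ref{lem:slope}(b). If $\mu'<\infty$, then $S\to1$ in probability on the event $K\ge k$, and so
\[
V(x_n)\ge2\,\Prob(\Poi(\mu')\ge k)-1-o(1).
\]
In both cases $V(x_n)>0$ eventually. Thus for large $n$ we have $V(x)>0$ for all $x<t'/n$ with $F(x)>\mu/n$. Lemma~\ref{lem:compare}(a) gives $nF(t/n)\le\mu$.

For the lower bound, let $k\ge1$ and $0<\mu<\mu_k$. Any points $x_n>t/n$ with $nF(x_n)<\mu$ satisfy $x_n=O(1/n)$, by Lemma~\ref{lem:mass}(a). Pass to a subsequence with $nF(x_n)\to\mu'\le\mu$. By~\eqref{eq:pinned}, $\beta_k<x_n$ with probability $1-o(1)$, so $S\to-1$ in probability on the event $K<k$. Hence $V(x_n)\le2\,\Prob(\Poi(\mu')\ge k)-1+o(1)$, which is eventually negative. Lemma~\ref{lem:compare}(b) gives $nF(t/n)\ge\mu$ for large $n$.
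\end{proof}

\section{Conclusion}

In Kohlberg's model, strong congestion makes firms cluster even if they optimize exactly and randomize independently. Balancing the loads fixes the borders between the client intervals, and the firms gather at these borders. This complements the approximate equilibria of Feldotto et al.~\cite{feldotto}, which cover all values of $\alpha$ but rely on tolerance and coordination.

Our clustering results need $\alpha$ close to $1$. They place the firms of a district close together, and we do not claim that the locations coincide for any $\alpha<1$. We have not determined the fine structure in the interior of the market for $\gamma=o(n^2)$, where we expect the lattice to disappear. It also remains open whether the symmetric equilibrium is unique for given $n$ and $\alpha$, and what the asymmetric mixed equilibria look like.

\end{document}
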